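# Recovering Acyclic Copying and Provenance from One Snapshot in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for integrating dependent sources start from two things that sources rarely publish: who copies from whom, and where each tuple came from. This paper asks whether both can be computed from the current contents of the sources, without timestamps or annotations.

We work in the fraction-copying model: copying is acyclic, tuples are copied independently at random, each tuple has one origin, and all $N$ sources are visible. We assume that every copy fraction lies in $[\gamma,1-\gamma]$, and that every source adds between roughly $\gamma M$ and $M$ tuples of its own, the number being randomly perturbed. Degrees and depth are unrestricted. Once $M$ exceeds a fixed polynomial in $N$ and $1/\gamma$, a polynomial-time algorithm recovers, with high probability, the ancestor relation and the origin of every tuple. The only ambiguity is the choice of root in the trees of single-parent copiers that hang from the original sources. This choice does not affect the expected overlaps, and a list of the original sources resolves it.

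We also show that recovery can be impossible without the perturbation, with full copying, or with sources that add nothing, and that finding every shortcut edge can require data exponential in the in-degree.

## 1. INTRODUCTION

Sources on the Web copy from one another, and an integration system that ignores this pays for the same data twice and counts the same vote twice. Das Sarma, Dong and Halevy [5] modeled copying by a *dependency DAG* and studied how to select and order sources once the DAG is known. They take the DAG as input, and they assume that each tuple is labeled with the source that first provided it.

In practice the system sees only which sources hold which tuples. Copy-detection methods [6, 7] infer dependencies from clues such as shared errors, but to our knowledge they have no guarantee of finding the right graph. This paper shows that, under the assumptions below, the overlaps alone essentially determine the graph and the labels, and that these can be computed efficiently.

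EXAMPLE 1.1. *Bookstore $a$ lists 100 books. Store $b$ copies half of them and adds 50. We observe 50 books only in $a$, 50 only in $b$, and 50 in both. The picture is symmetric, so it says nothing about direction.*

*Suppose that $b$ also copies from a third original store $c$. Now the books shared by $b$ and $c$ never appear in $a$, although some would if $a$ copied from $b$. The direction has become visible.*

*This reasoning does not scale directly. If 100 stores each copy half of $b$, a book of $b$ stays out of all of them with probability $2^{-100}$. The small regions of the Venn diagram around $b$ are then empty, and there are exponentially many candidates for the set of stores that $b$ copies from.* □

### 1.1 The Configuration Step

The architecture of [5] has a Configuration component that supplies the dependencies to all other components. It has to answer three questions.

1. *Ancestry:* which sources feed which others, directly or transitively?
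2. *Provenance:* which source originated a given tuple?
3. *Parameters:* which copy fractions explain the overlaps?

The first two are closely linked. Given a topological order, the origin of a tuple is its first holder. Given the origins, the ancestors can be read off the data. The difficulty is that we start with neither.

### 1.2 Summary of Contributions

Our main result (Theorem 4.1) answers all three questions in polynomial time for *smooth* instances. In such an instance the DAG is arbitrary, the fractions are arbitrary in $[\gamma,1-\gamma]$, and the amounts of original data are comparable and randomly perturbed. The answer is unique only up to *re-rooting*, the ambiguity seen at the start of Example 1.1. The degree of the polynomial is large, but it is an absolute constant and does not depend on the degrees of the DAG.

The algorithm repeatedly removes a source that behaves like a sink. It recognizes such a source by fitting one convex regression and checking the residuals. The main work is to show that no other source can pass this check. If one passed with noticeable probability, it would pass at two size vectors that differ in a single source. The difference between the two fits then yields a quadratic test function that isolates the tuples of that source, although origins are never observed.

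**Table 1: Results for smooth instances, with constant failure probability.**

| Target | Scale $M$ that suffices | Limit (Theorem 5.1) |
|---|---|---|
| Ancestor relation, up to re-rooting | $\mathrm{poly}(N/\gamma)$ | re-rooting preserves expected overlaps |
| Origins, up to re-rooting (exact if the roots are named) | $\mathrm{poly}(N/\gamma)$ | same |
| All expected overlaps, within total error $\epsilon$ | $\mathrm{poly}(N/\gamma\epsilon)$ | |
| All edges and fractions up to re-rooting, with at most $d$ parents per source | $(N/\gamma\epsilon)^{O(d)}$ | $2^{\Omega(d)}$ is necessary |

Section 2 defines the problem. Section 3 studies the test for a single source. Section 4 gives the recovery algorithm, and Section 5 shows its limits. Section 6 discusses related work. All proofs are in Appendix A.

## 2. PROBLEM DEFINITION

**Dependency between sources:** Let $V$ be a set of $N\ge2$ sources and $G$ a DAG on $V$. We draw edges in the direction of data flow, opposite to [5]. An edge $u\to v$ means that $v$ copies a fraction $f_{uv}\in(0,1)$ of $u$; then $u$ is a *parent* of $v$ and $v$ is a *child* of $u$. A *root* has no parent and a *sink* has no child.

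DEFINITION 2.1 (COPYING MODEL). *A model $(G,f,w)$ consists of a DAG, its fractions, and a weight $w_s>0$ for each source. To propagate a tuple originated by $s$, declare each edge $u\to v$ open independently with probability $f_{uv}$. The tuple's* holder set *$H$ is the set reachable from $s$ by open edges. Let $P_s$ be the law of $H$. The* holder measure *is $\mu=\sum_s w_sP_s$.* □

**Observations:** We see the contents of the sources and nothing else.

DEFINITION 2.2 (SNAPSHOT). *At scale $M$, each source $s$ originates $n(s)$ tuples, where $|n(s)-Mw_s|\le M^{2/3}$. All tuples are distinct and propagate independently. The* snapshot *lists their holder sets, without their origins. The empirical measure $\hat\mu$ gives mass $1/M$ to each entry.* □

Thus $M\mu(H)$ is approximately the expected size of the Venn region $H$. The slack in $n(s)$ accommodates rounding and, with high probability, Poisson counts.

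DEFINITION 2.3 (SMOOTH INSTANCE). *Let $0<\gamma\le1/2$. In a $\gamma$-smooth instance, $G$ is any DAG and the fractions are any numbers in $[\gamma,1-\gamma]$. After these are fixed, the weights are drawn independently, each from a distribution on $[\gamma,1]$ with density at most $1/\gamma$.* □

For example, an adversary may choose an interval of length $\gamma$ for each source, with the weight uniform in that interval. Algorithms are given $\gamma$ and $M$, and we count arithmetic operations on reals.

**Re-rooting:** Some directions leave no trace in $\mu$.

DEFINITION 2.4 (FLIP). *Let $v$ be a root and $c$ a child of $v$ with no other parent. Write $f=f_{vc}$. A* flip *replaces $v\to c$ by $c\to v$ and sets*
$$w'_v=(1-f)w_v,\qquad w'_c=w_c+fw_v,\qquad f'_{cv}=fw_v/w'_c .$$
*A* re-rooting *of a model is the result of zero or more flips.* □

Consider the sources that have at most one parent and whose ancestors all have at most one parent. They form disjoint trees, one for each root, which we call the *root trees*. If every copier has at least two parents, each root tree is a single source and no flip is possible.

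LEMMA 2.5. *A flip preserves the holder measure, the undirected root trees, and every edge that enters a source outside the root trees.* □

## 3. TESTING A SOURCE

We first identify the sources that can safely be placed last (Section 3.1). We then give a test that accepts them (Section 3.2) and rejects all others (Section 3.3).

### 3.1 Removable sources

DEFINITION 3.1 (REMOVABLE). *A source $v\in U\subseteq V$ is* removable *in $U$ if, in the induced graph $G[U]$, either $v$ is a sink, or $v$ is a root with exactly one child and that child has no other parent. A* stage *is a set $U$ together with a sequence of deletions of removable sources that leads from $V$ to $U$.* □

Let $\mu_U$ be the image of $\mu$ under $H\mapsto H\cap U$, with the empty set discarded.

LEMMA 3.2. *For every stage $U$:*

1. *$\mu_U$ is the holder measure of a model $(G[U],f,w^U)$. Each $w^U_s-w_s$ is nonnegative and depends only on the weights of deleted sources, and $\sum_{s\in U}w^U_s\le\sum_{s\in V}w_s$.*
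2. *Some re-rooting of the full model restricts to this model on $U$. In it, a topological order of $G[U]$, followed by the deleted sources in reverse order of deletion, is a topological order.* □

### 3.2 The test

Fix $v\in U$. We describe a tuple by the indicator vector $x$ of its holders in $U\setminus\{v\}$, and by the bit $y$ that equals 1 when $v$ does *not* hold it. All integrals and measures involving $x$ and $y$ are restricted to $x\ne0$.

Put $B=\ln(N/\gamma)$. For $\theta\in[0,B]^{U\setminus\{v\}}$, define
$$p_\theta=e^{-\theta\cdot x},\qquad \ell_\theta=y\,p_\theta+(1-y)(1-p_\theta).$$
If $v$ is a sink and $\theta_u=-\ln(1-f_{uv})$, then $p_\theta$ is the conditional probability that $y=1$. In general, $\ell_\theta$ is the probability that $\theta$ assigns to the outcome that occurred.

DEFINITION 3.3 (CONSISTENCY). *The source $v$ is $\tau$-consistent for a measure $\nu$ if some $\theta\in[0,B]^{U\setminus\{v\}}$ satisfies*

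- (C1) $\left|\int (y-p_\theta)\,x_ax_b\,d\nu\right|\le\tau$ *for all $a,b\in U\setminus\{v\}$, including $a=b$;*
- (C2) $\nu\{\ell_\theta\le\kappa\}\le 2N\kappa+\tau$ *for all $\kappa\ge0$.* □

Condition (C1) asks that the prediction be unbiased on every source and every pairwise overlap. Condition (C2) asks that outcomes predicted to be rare be rare.

Given $0<\tau\le\gamma^2$, put $\eta=\tau^2/(1000N^3)$. Call $\theta$ a *grid vector* if its entries are multiples of $\eta$.

> **Input:** A snapshot, a set $U$, and $v\in U$.
> 1. If $\hat\mu\{H\cap U=\{v\}\}<\gamma^2/2$, reject.
> 2. Find a grid vector $\hat\theta$ whose loss $\int(p_\theta+y\,\theta\cdot x)\,d\hat\mu$ is within $3N^2\eta$ of the minimum over $[0,B]^{U\setminus\{v\}}$.
> 3. Accept if $\hat\theta$ satisfies (C1) and (C2) for $\hat\mu$ with tolerance $\tau/2$. Otherwise reject.

**Algorithm 1:** TEST. The loss is convex, and (C2) is checked by sorting.

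We call a snapshot *accurate* if the following quantities differ by at most $\eta$ between $\hat\mu$ and $\mu$:

- the loss and the left sides of (C1) and (C2), for all $U$, $v$ and grid vectors;
- the mass of every event that requires some sources to be holders and some others not to be.

LEMMA 3.4. *In a $\gamma$-smooth instance:*

1. *For an absolute constant $C_1$, if $M\ge(N/\gamma\eta\delta)^{C_1}$, then the snapshot is accurate with probability at least $1-\delta/2$.*
2. *On an accurate snapshot,* TEST *accepts every removable source $v$ of every stage $U$. Moreover, $\int|p_{\hat\theta}-p_{\theta^*}|\,d\mu_U\le\tau/10$, where $\theta^*$ gives the incoming fractions of $v$, after the flip if $v$ is not a sink.* □

### 3.3 Sources that are not removable

Let $q(v)=\prod(1-f_{vc})$, over the children $c$ of $v$ in $U$. If $q(v)$ is tiny, Step 1 rejects $v$. The other sources need a real argument, because a source that is not removable can be exactly consistent at special weights (Theorem 5.1). The next lemma, which is the core of the paper, shows that this cannot survive small changes in the weights.

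Call a weight vector on $U$ *admissible* if its entries are at least $\gamma$ and sum to at most $N$.

LEMMA 3.5. *There is an absolute constant $C_0\ge2$ with the following property. Let $0<\rho\le1$ and $0\le\tau\le(\gamma\rho/N)^{C_0}$. Fix a DAG on $U$ with fractions in $[\gamma,1-\gamma]$, and a source $v$ that is not removable and has $q(v)\ge\gamma^2/4N$. Let $\mathcal W$ be the set of admissible vectors for whose holder measure $v$ is $\tau$-consistent.*

*Then every $w\in\mathcal W$ has a coordinate $s\neq v$ such that changing $w_s$ alone by $\rho$ or more always leaves $\mathcal W$.* □

COROLLARY 3.6. *Fix a stage $U$ of a $\gamma$-smooth instance, and let $v,\rho,\tau$ be as in Lemma 3.5. The probability that $v$ is $\tau$-consistent for $\mu_U$ is at most $N\rho/\gamma$.* □

## 4. THE RECOVERY PROBLEM

### 4.1 Ancestry and provenance

Algorithm RECOVER builds a topological order from the back.

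> **Input:** A snapshot, and $\gamma,M,\epsilon,\delta$.
> 1. Set $\rho=\gamma\delta/2N^3$, $\ \tau=\min\{(\gamma\rho/N)^{C_0},\ \epsilon/N\}$, and $U=V$.
> 2. While $U\ne\emptyset$, let $v$ be the lowest-numbered source accepted by TEST (fail if there is none). Set $\tilde w_v=\hat\mu\{H\cap U=\{v\}\}$ and $\tilde f_{uv}=1-e^{-\hat\theta_u}$ for $u\in U\setminus\{v\}$. Delete $v$ from $U$.
> 3. Order the sources in reverse order of deletion. Assign each tuple to its first holder.
> 4. Write $u\leadsto v$ if $v\ne u$ holds a tuple assigned to $u$. Return the order, the assignment, the transitive closure of $\leadsto$, and the model $(\tilde f,\tilde w)$.

**Algorithm 2:** RECOVER. A fraction of zero stands for a missing edge.

THEOREM 4.1. *There is an absolute constant $C$ such that the following holds for every $\gamma$-smooth instance, all $\epsilon,\delta\in(0,1)$, and $M\ge(N/\gamma\epsilon\delta)^C$.* RECOVER *runs in time polynomial in $N$ and $M$. With probability at least $1-\delta$, over the weights and the copying, there is a re-rooting $G'$ of the true model such that:*

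1. *The returned order is a topological order of $G'$, and the returned relation is exactly the ancestor relation of $G'$.*
2. *Every tuple that originates outside the root trees is assigned its true origin. Every other tuple is assigned a holder in the root tree of its origin. Given also the list of roots of $G$, we can compute the true origin of every tuple.*
3. *The holder measure $\tilde\mu$ of the returned model satisfies $\sum_H|\tilde\mu(H)-\mu(H)|\le\epsilon$.* □

Part 1 gives the transitive reduction of $G'$ exactly. Part 2 supplies the labels assumed in [5]. By Part 3, the coverage $\mu\{H\cap T\neq\emptyset\}/\mu\{H\neq\emptyset\}$ of every set $T$ of sources is reproduced within $\epsilon/\gamma$.

### 4.2 Individual edges

An edge $u\to v$ outside the transitive reduction is a shortcut. It can be almost invisible, because the tuples it carries may nearly always reach $v$ anyway. With few parents per source, the same algorithm finds the shortcuts too.

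COROLLARY 4.2. *Suppose also that each source has at most $d\ge1$ parents. Apply Theorem 4.1 with $\epsilon(\gamma/N)^{10d}$ in place of $\epsilon$. Then, with probability at least $1-\delta$, every fraction of $G'$ is estimated within $\epsilon$, and the edges of $G'$ are exactly the pairs with $\tilde f_{uv}>\gamma^2/2N$.* □

With exact knowledge of $\mu$, no bound on degrees or fractions is needed.

THEOREM 4.3. *Fix any DAG with fractions in $(0,1)$. For almost every positive weight vector, the models with the same holder measure are exactly its re-rootings.* □

## 5. LIMITS OF RECOVERY

For lower bounds we let $n(s)$ be Poisson with mean $Mw_s$. The law of the snapshot then depends only on $M\mu$, so no algorithm can distinguish models with equal holder measures.

THEOREM 5.1. *The following hold:*

1. *A model cannot be distinguished from its re-rootings.*
2. *There are two indistinguishable models, with fractions in $[1/3,2/3]$ and weights in $[1/2,1]$, that are not re-rootings of each other and have different ancestor relations.*
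3. *If weights may be zero, or if fractions may equal one, there are such pairs for every choice of the remaining positive weights.*
4. *For every $d\ge2$ there are two DAGs, with at most $d$ parents per source and all fractions $1/2$, that differ in one edge and have the following property. For any common weights in $(0,1]$, the laws of their snapshots are within total variation distance $M(3/4)^{d-1}$.* □

Some restriction on origins is also unavoidable. If a tuple could have an arbitrary set of independent origins, every snapshot could be explained with no copying at all.

## 6. CONCLUSIONS AND RELATED WORK

We showed that, for smooth instances of the fraction-copying model, one snapshot determines ancestry and provenance up to re-rooting, and that both can be computed in polynomial time whatever the degrees. Our proofs do not cover cyclic copying, hidden sources, or tuples that several sources provide independently. The last restriction means that the result applies most naturally to idiosyncratic records and errors. We also leave open whether a model that fits $\mu$ can be found in polynomial time for worst-case weights.

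The model is that of Das Sarma, Dong and Halevy [5]. Dong, Berti-Equille and Srivastava [7] detect copying between pairs of sources from shared false values. Dong et al. [6] combine several kinds of evidence to separate direct copying from co-copying and transitive copying. These methods handle richer data than ours and are evaluated experimentally.

The spread of one tuple is an independent cascade [10]. Netrapalli and Sanghavi [11] and Abrahao et al. [1] learn cascade networks from infection times. Amin, Heidari and Kearns [2] do without times but observe the seeds. The closest work is by Hoffmann and Caramanis [9], whose extreme-noise setting has one hidden seed and reveals only the final infected set. In that setting they recover the edges of trees and of bounded-degree graphs, without directions or weights. They allow cycles and need no perturbation. We need acyclicity and smoothness, but we allow unbounded degrees and also recover directions, seeds and a generative model.

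Several of our tools are borrowed. Removing sinks by regression and a residual test follows Peters et al. [13], and Shimizu et al. [14] showed that a functional form can identify directions that conditional independence cannot. A flip is a special covered-edge reversal [4]. The loss in TEST is a matching loss [3], and Definition 2.3 follows smoothed analysis [15]. The comparison of two weight vectors in Lemma 3.5 resembles invariant prediction [12], except that here the second environment exists only in the proof.

## 7. REFERENCES

[1] B. Abrahao, F. Chierichetti, R. Kleinberg, and A. Panconesi. Trace complexity of network inference. In *Proc. of KDD*, 2013.

[2] K. Amin, H. Heidari, and M. Kearns. Learning from contagion (without timestamps). In *Proc. of ICML*, 2014.

[3] P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. In *Proc. of NIPS*, 1995.

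[4] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proc. of UAI*, 1995.

[5] A. Das Sarma, X. L. Dong, and A. Halevy. Data integration with dependent sources. In *Proc. of EDBT*, 2011.

[6] X. L. Dong, L. Berti-Equille, Y. Hu, and D. Srivastava. Global detection of complex copying relationships between sources. *PVLDB*, 3(1), 2010.

[7] X. L. Dong, L. Berti-Equille, and D. Srivastava. Integrating conflicting data: the role of source dependence. *PVLDB*, 2(1), 2009.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

[9] J. Hoffmann and C. Caramanis. Learning graphs from noisy epidemic cascades. arXiv:1903.02650, 2019.

[10] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proc. of KDD*, 2003.

[11] P. Netrapalli and S. Sanghavi. Learning the graph of epidemic cascades. In *Proc. of SIGMETRICS*, 2012.

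[12] J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B*, 78(5), 2016.

[13] J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 15, 2014.

[14] S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

[15] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *JACM*, 51(3), 2004.

## APPENDIX

## A. PROOFS

**Proof of Lemma 2.5:** The flipped graph is acyclic because $c$ has no parent in it. Before and after the flip, only tuples that originate in $\{v,c\}$ reach $v$ or $c$. In both models, $H\cap\{v,c\}$ equals $\{v\}$, $\{v,c\}$ and $\{c\}$ with masses $(1-f)w_v$, $fw_v$ and $w_c$. Given this intersection, the rest of $H$ is generated by unchanged edges. So $\mu$ is preserved.

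The sources outside the root trees are those with at least two parents, together with their descendants. The flip changes neither this set nor any edge incident to it. □

**Proof of Lemma 3.2:** We use induction on the number of deletions. In the current re-rooting, $U$ is closed under parents.

If $v$ is a sink of $G[U]$, deleting it does not affect the other sources of $U$, and we keep their weights.

Otherwise $v$ is a root of $G[U]$ with a single child $c$, which has no other parent. Since $U$ is closed under parents, $v\to c$ can be flipped in the full model. This makes $v$ a sink within $U$, and we delete it. The only change on $U\setminus\{v\}$ is that $w^U_c$ grows by $f_{vc}w^U_v$.

In both cases all parents of $v$ lie in $U\setminus\{v\}$, and later flips change neither its weight nor its incoming edges. Both claims follow. □

In a $\gamma$-smooth instance, every $w^U$ is therefore admissible. By Definition 2.4, a deleted source has, in the resulting re-rooting,
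$$\text{weight at least }\gamma^2\quad\text{and incoming fractions in }[\gamma^2/N,\ 1-\gamma/N].\tag{1}$$

**Proof of Lemma 3.4:** *Part 1.* For fixed $U,v,\theta$, there are at most $2^N+1$ different sets $\{\ell_\theta\le\kappa\}$. So the logarithm of the number of quantities to be controlled is $O(N\log(N/\gamma\eta))$. Each quantity is the integral of a function bounded by $1+NB$.

Condition on the weights and counts. The mean of each empirical integral is within $NM^{-1/3}(1+NB)$ of its value under $\mu$. The integral is a sum of at most $2NM$ independent terms, each bounded by $(1+NB)/M$. Hoeffding's inequality [8] and a union bound give the claim.

*Part 2.* After a flip if necessary, $v$ is a sink in a model for $\mu_U$. By (1), $\mu_U(\{v\})\ge\gamma^2$, so Step 1 does not reject. Also $\theta^*\in[0,B]^{U\setminus\{v\}}$, and $p^*:=p_{\theta^*}$ is the conditional probability of $y=1$ given $x\ne0$.

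For any $\theta$, write $p=p_\theta$ and $e(\theta)=\int|p-p^*|\,d\mu_U$. The left side of (C1) for $\mu_U$ is at most $e(\theta)$. The left side of (C2) is
$$\int\big(p^*\mathbf 1[p\le\kappa]+(1-p^*)\mathbf 1[1-p\le\kappa]\big)\,d\mu_U\le 2N\kappa+2e(\theta).$$
In particular, $\theta^*$ shows that $v$ is $0$-consistent.

Let $L$ be the loss under $\mu_U$. Then
$$L(\theta)-L(\theta^*)=\int\Big(p^*\ln\frac{p^*}{p}-p^*+p\Big)\,d\mu_U\ge\frac12\int(p-p^*)^2\,d\mu_U .$$
In the maximum norm, $L$ is $N^2$-Lipschitz and the empirical loss is $2N^2$-Lipschitz. So Step 2 can be carried out by approximate convex minimization followed by rounding. Comparing $\hat\theta$ with the rounding of $\theta^*$ gives
$$L(\hat\theta)-L(\theta^*)\le 3N^2\eta+N^2\eta+2\eta\le5N^2\eta .$$
By Cauchy–Schwarz, $e(\hat\theta)\le\sqrt{10N^3\eta}=\tau/10$. Passing from $\mu$ to $\hat\mu$ costs at most $\eta$, so Step 3 accepts. □

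**Proof of Lemma 3.5:** Put $K=N/\gamma\rho\ge4$. We write $X\lesssim Y$ if $X\le K^{C}Y$ for an absolute constant $C$. All bounds below are uniform over the sources, and the argument has a bounded number of steps. We will derive $1\lesssim\tau^{1/8}$, which is false when $C_0$ is large. Along the way we may assume that $\tau$ is below any fixed power of $1/K$.

Suppose that the lemma fails at $w\in\mathcal W$, with witness $\theta$ and holder measure $\mu$. Then for each $s\ne v$ there is a vector in $\mathcal W$, with witness $\theta^s$ and holder measure
$$\mu^s=\mu+t_sP_s,\qquad |t_s|\ge\rho .$$
By admissibility, $\mu^s\le(N/\gamma)\mu$. We write $E_s$ for expectation under $P_s$, and $p=p_\theta$.

Fix a topological order. For $s\ne v$, let the *cell* $\Gamma_s$ consist of the tuples whose first holder other than $v$ is $s$. A tuple originated by $s\ne v$ lies in $\Gamma_s$. A tuple originated by $v$, with $x\neq0$, lies in the cell of a child of $v$.

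By linearity, (C1) gives $|\int(y-p)h\,d\mu|\lesssim\tau$ for every polynomial $h(x)$ of degree at most two with no constant term and with coefficients $\lesssim1$ in absolute value. The same holds for each pair $\theta^s,\mu^s$.

*Step 1: changing $w_s$ changes the fit only on $\Gamma_s$.* Fix $s$ and put
$$p'=p_{\theta^s},\qquad \Delta=p'-p,\qquad g=(\theta-\theta^s)\cdot x .$$
Then $\Delta$ and $g$ have the same sign, and $|\Delta|\le|g|\le NB$. Since $1-e^{-|g|}\ge|g|/(1+|g|)$, we have
$$\Delta^2\le\Delta g,\qquad \max(p,p')\,g^2\lesssim\Delta g .$$

Let $z=(1-x_s)+\sum_a x_a$, where $a$ ranges over the sources other than $v$ that precede $s$. Then $z=0$ on $\Gamma_s$ and $z\ge1$ elsewhere. The measures $\mu$ and $\mu^s$ agree outside $\Gamma_s$. Apply (C1) with $h=gz$ to both and subtract. This gives $\int\Delta g z\,d\mu\lesssim\tau$, and hence
$$\int_{\Gamma_s^c}\Delta^2\,d\mu\lesssim\tau,\qquad \int_{\Gamma_s^c}\max(p,p')\,g^2\,d\mu\lesssim\tau.\tag{2}$$

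Next apply (C1) with $h=x_s$ to both measures in the identity
$$\int(y-p')x_s\,d\mu^s=\int(y-p)x_s\,d\mu+t_sE_s[y-p]-\int\Delta x_s\,d\mu^s .$$
With (2) and Cauchy–Schwarz, we obtain
$$|E_s[y-p]|\lesssim\tau^{1/2}+\int_{\Gamma_s}|\Delta|\,d\mu.\tag{3}$$

*Step 2: the fit ignores the descendants of the last child.* Since $v$ is not removable, it has a child. Let $c$ be its last child in the order, and let $D$ be the set of proper descendants of $c$.

Fix $d\in D$ and use Step 1 with $s=d$. The source $d$ comes after $v$ and is not a child of $v$. So $\mu$ restricted to $\Gamma_d$ is $w_dP_d$, and $y=1$ there.

By (2), $\int_{\Gamma_d^c}p|g|\,d\mu\lesssim\tau^{1/2}$. By (C2) with $\kappa=\tau^{1/4}$,
$$\int_{\Gamma_d^c}y|g|\,d\mu\le NB\,\mu\{y=1,\ p\le\kappa\}+\frac1\kappa\int_{\Gamma_d^c}p|g|\,d\mu\lesssim\tau^{1/4}.$$
(We may assume $\tau>0$, since $\mathcal W$ only grows with $\tau$.) Therefore (C1) with $h=g$ gives $|E_d[(1-p)g]|\lesssim\tau^{1/4}$. The same argument for $\theta^d$ and $\mu^d$ gives $|E_d[(1-p')g]|\lesssim\tau^{1/4}$.

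Subtracting, $E_d[\Delta^2]\le E_d[\Delta g]\lesssim\tau^{1/4}$. Now (3) yields
$$E_d[1-p]\lesssim\tau^{1/8}.$$
Under $P_d$ we have $x_d=1$, and $\theta$ is nonnegative. So $1-p\ge1-e^{-\theta_d}\ge\theta_d/(1+B)$, and $\theta_d\lesssim\tau^{1/8}$.

From now on $p'$, $\Delta$ and $g$ refer to $s=c$. For $d\in D$, the cell $\Gamma_d$ is disjoint from $\Gamma_c$, so (2) gives $E_d|\Delta|\lesssim\tau^{1/2}$. Hence $E_d[1-p']\lesssim\tau^{1/8}$ as well. Altogether,
$$\sum_{d\in D}(\theta_d+\theta^c_d)\lesssim\tau^{1/8}.\tag{4}$$

*Step 3: the coefficient of $c$ must move.* Put $\lambda=\theta_c-\theta^c_c$. A tuple in $\Gamma_c$ originates at $c$, or it originates at $v$ and reaches no child of $v$ other than $c$. In both cases $x_c=1$ and $x$ is supported in $\{c\}\cup D$. By (4), $|\Delta|\le|g|\lesssim|\lambda|+\tau^{1/8}$ on $\Gamma_c$.

Consider the tuples originated by $v$ for which $v\to c$ is the only open edge leaving $v$. Their mass is at least $\gamma^2q(v)\gtrsim1$. They have $y=0$, and so
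$$\ell_\theta=1-p\le\theta_c+\sum_{d\in D}\theta_d .$$
By (C2) and (4), $1\lesssim\theta_c+\tau^{1/8}$.

Under $P_c$ we have $y=1$ and $x_c=1$. So (3) gives $\theta_c\lesssim E_c[1-p]\lesssim|\lambda|+\tau^{1/8}$. Hence
$$1\lesssim|\lambda|+\tau^{1/8}.\tag{5}$$

*Step 4: the coefficient of $c$ cannot move.* Let $A=U\setminus(\{v,c\}\cup D)$. We will choose a source $u\in A$ that precedes $c$. Let $\pi$ be the law of the indicator vector $\alpha$ of the set reached from $u$ within $G[A]$. We claim that $u$ can be chosen so that, for every $\alpha$,
$$\mu\{x_A=\alpha,\ x_c=0,\ y=1\}\gtrsim\pi(\alpha),\qquad \mu\{x_A=\alpha,\ x_c=1\}\gtrsim\pi(\alpha).\tag{6}$$
Note that no path leads from $\{c\}\cup D$ into $A$. Also, $\alpha$ is independent of the edges incident to $v$ or $c$.

*Case (a): $v$ has a parent, or $c$ has a parent other than $v$.* Let $u$ be the last of all these parents in the order. Then $\alpha$ contains none of the others. Consider tuples originated by $u$, which have mass at least $\gamma$.

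- Close whichever of $u\to v$ and $u\to c$ exist. This has probability at least $\gamma^2$ and produces the first event in (6).
- If $u\to c$ exists, open it, and close $u\to v$ if that edge exists. This has probability at least $\gamma^2$ and produces the second event.
- If $u\to c$ does not exist, open $u\to v$ and $v\to c$, and close all other edges leaving $v$. This has probability at least $\gamma^2q(v)$ and produces the second event.

*Case (b): $v$ is a root and is the only parent of $c$.* Since $v$ is not removable, it has another child $u$, which precedes $c$. Tuples originated by $u$ reach neither $v$ nor $c$, so they produce the first event. For the second, take the tuples originated by $v$ whose open edges leaving $v$ are exactly $v\to u$ and $v\to c$. This has probability at least $\gamma^2q(v)$.

This proves (6). When $\pi(\alpha)>0$, both events have $x_u=1$, so they lie outside $\Gamma_c$.

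Put $p_\alpha=e^{-\theta_A\cdot\alpha}$ and $g_\alpha=(\theta-\theta^c)_A\cdot\alpha$. By (4) and $e^{-\theta_c}\ge\gamma/N$, we have $p_\alpha\lesssim p\le p_\alpha$ on both events. Also by (4), $|g-g_\alpha|\lesssim\tau^{1/8}$ on the first event and $|g-g_\alpha-\lambda|\lesssim\tau^{1/8}$ on the second. So (2) and (6) give
$$E_\pi[p_\alpha g_\alpha^2]\lesssim\tau^{1/4},\qquad E_\pi[p_\alpha(g_\alpha+\lambda)^2]\lesssim\tau^{1/4}.$$
Hence $\lambda^2E_\pi[p_\alpha]\lesssim\tau^{1/4}$.

Finally, (C2) applied to the first event gives $\pi\{p_\alpha\le\kappa\}\lesssim\kappa+\tau$. Taking $\kappa$ to be a suitable fixed power of $1/K$ makes this probability at most $1/2$, so $E_\pi[p_\alpha]\gtrsim1$. Thus $|\lambda|\lesssim\tau^{1/8}$. Together with (5), this gives $1\lesssim\tau^{1/8}$, a contradiction. □

**Proof of Corollary 3.6:** Condition on the weights of the deleted sources. By Lemma 3.2, the coordinates of $w^U$ are then independent, with densities at most $1/\gamma$.

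The set $\mathcal W$ is compact, since (C2) is equivalent to the closed condition obtained by writing $\ell_\theta<\kappa$. Let $\mathcal W_s$ consist of its points for which $s$ is a coordinate as in Lemma 3.5. On any line in direction $s$, any two points of $\mathcal W_s$ are less than $\rho$ apart. So $\mathcal W_s$ has probability at most $\rho/\gamma$, and at most $N$ such sets cover $\mathcal W$. □

**Proof of Theorem 4.1:** Consider the ideal run that always deletes the lowest-numbered removable source. Its stages depend only on $G$, and it involves at most $N^2$ pairs $(U,v)$.

By Corollary 3.6, except with probability $N^3\rho/\gamma=\delta/2$, no such pair has a source $v$ that is not removable, has $q(v)\ge\gamma^2/4N$, and is $\tau$-consistent. By Lemma 3.4, for $C$ large the snapshot is accurate except with probability $\delta/2$. Assume that both good events hold.

At each stage of the ideal run, TEST accepts all removable sources. Let $v$ be any other source.

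- If $q(v)<\gamma^2/4N$, then $\mu_U(\{v\})=w^U_vq(v)<\gamma^2/4$, and Step 1 rejects.
- Otherwise, acceptance would make $v$ $(\tau/2+\eta)$-consistent for $\mu_U$, which we have excluded.

So RECOVER follows the ideal run. By Lemma 3.2, its order is a topological order of a re-rooting $(G',f',w')$. It makes at most $N^2$ calls to TEST, each of which takes time polynomial in $N$, $M$ and $1/\eta\le M$.

*Part 1.* Every observed holder set has positive mass under $\mu$, so it can occur in $G'$. Its first element is therefore a $G'$-ancestor of all the others.

Conversely, let $u\to v$ be an edge of $G'$. By (1), the sets that contain $v$ and have first element $u$ have mass at least $w'_uf'_{uv}\ge\gamma^4/N>\eta$. One of them is observed, so $u\leadsto v$.

*Part 2.* Let a tuple have true origin $s$. Each of its holders that lies outside the root trees and differs from $s$ has a $G$-parent among the holders. By Lemma 2.5 that edge is also in $G'$, so such a holder is not first.

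If $s$ is outside the root trees, then so are all the holders, and $s$ is first. If $s$ is in a root tree, the tuple reaches no other root tree, so its first holder lies in the tree of $s$.

Now let the roots of $G$ be given. In both $G$ and $G'$, each root tree is oriented away from its root. The $G'$-ancestors of a true root $r$ form a path ending at $r$, and $G$ is obtained from $G'$ by reversing these paths. Move each path to the front of the order, reversed. The result is a topological order of $G$, in which the first holder of every tuple is its origin.

*Part 3.* Let $v$ be deleted from $U$. The measure $\mu_U$ arises from $\mu_{U\setminus\{v\}}$ by adding $v$ to each set with probability $1-p_{\theta^*}$, and then adding mass $w'_v$ at $\{v\}$. The measure $\tilde\mu_U$ arises in the same way from $p_{\hat\theta}$ and $\tilde w_v$. Hence
$$\|\mu_U-\tilde\mu_U\|_1\le\|\mu_{U\setminus\{v\}}-\tilde\mu_{U\setminus\{v\}}\|_1+2\!\int|p_{\hat\theta}-p_{\theta^*}|\,d\mu_U+|w'_v-\tilde w_v| .$$
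The last two terms sum to at most $\tau/5+\eta\le\tau$. Summing over the $N$ stages gives $N\tau\le\epsilon$. □

**Proof of Corollary 4.2:** Fix $v$ and put $\beta=\hat\theta-\theta^*$. In $G'$ the source $v$ has at most $d$ parents, so $p_{\theta^*}\ge(\gamma/N)^d$ by (1).

For each $s$ preceding $v$, the tuples with first holder $s$ have mass at least $\gamma^2$. By Lemma 3.4, some $x$ with first element $s$ has $|p_{\hat\theta}-p_{\theta^*}|\le\tau/\gamma^2\le(\gamma/N)^d/2$. For this $x$,
$$|\beta\cdot x|\le e_0:=2\tau\gamma^{-2}(N/\gamma)^d .$$

List the parents of $v$ from last to first as $u_1,u_2,\dots$. Put $b_0=0$ and $b_j=\max_{i\le j}|\beta_{u_i}|$. Every non-parent $s$ has $\beta_s\ge0$. So if exactly $j$ parents come after a non-parent $s$, then $\beta_s\le e_0+db_j$. It follows that $|\beta_{u_{j+1}}|\le e_0+N(e_0+db_j)$. We may assume $d\le N$, and then
$$b_{j+1}+e_0\le2N^2(b_j+e_0).$$
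Thus every entry of $\beta$ is at most $N(2N^2)^de_0\le\tau(N/\gamma)^{3d+2}\le\epsilon(\gamma/N)^5$ in absolute value.

The error in each fraction is at most the corresponding $|\beta_u|$, which is below both $\epsilon$ and $\gamma^2/2N$. By (1), every true fraction is at least $\gamma^2/N$, so the threshold separates edges from non-edges. □

**Proof of Theorem 4.3:** Re-rootings have the same measure by Lemma 2.5. For the converse, scaling lets us assume $w\in(0,1]^N$.

For each sufficiently small $\gamma=1/k$, the fractions lie in $[\gamma,1-\gamma]$, and $q(v)\ge\gamma^2/4N$ at every stage. Apply Corollary 3.6 with uniform weights on $[\gamma,1]$, with $\tau=0$, and with $\rho\to0$. There are finitely many stages and countably many $k$. So outside a null set of weights, for all sufficiently small $\gamma=1/k$, only removable sources are $0$-consistent at any stage.

Let $G''$ be another model with measure $\mu$. Choose $\gamma$ so small that its fractions are also at most $1-\gamma$. Delete the sources in the reverse of a topological order of $G''$. Each is a sink of $G''$ within the current set, so it is $0$-consistent, as in the proof of Lemma 3.4. Hence it is removable. By Lemma 3.2, this order is also a topological order of a re-rooting $G'$.

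Two models with the same measure and a common topological order are equal. Indeed, $w_s$ is the mass of the sets whose first element is $s$. If $U$ is the initial segment ending at $v$, and $u$ precedes $v$, then
$$f_{uv}=\frac{\mu_U(\{u,v\})}{\mu_U(\{u,v\})+\mu_U(\{u\})},$$
where the value zero means that there is no edge. So $G''=G'$. □

**Proof of Theorem 5.1:** Part 1 is Lemma 2.5.

*Part 2.* Take three sources with $f_{uv}=1/2$, $f_{uc}=1/3$, $f_{vc}=1/2$, and with $w_u=w_v=1$, $w_c=1/2$. The holder measure is:

| $H$ | $u$ | $uv$ | $uc$ | $uvc$ | $v$ | $c$ | $vc$ |
|---|---|---|---|---|---|---|---|
| $\mu(H)$ | 1/3 | 1/6 | 1/6 | 1/3 | 1/2 | 1/2 | 1/2 |

It is symmetric in $v$ and $c$. Exchanging their roles gives a model with the same measure and with the edge $c\to v$. This is not a re-rooting, because $c$ has two parents and flips preserve the edges that enter it.

*Part 3.* With $w_v=w_c=0$, the measure above is symmetric for every $w_u$.

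For full copying, take the chain $u\to v\to c$ with $f_{uv}=1$, $f_{vc}=f$, and any positive weights. Keep $u\to v$, add $u\to c$ with fraction $f$, and reverse $v\to c$ using the formulas of Definition 2.4. In both models, a tuple of $u$ always reaches $v$, and it reaches $c$ with probability $f$. The other tuples have the same measure by the calculation in Lemma 2.5. The two DAGs have different numbers of edges, so they are not re-rootings of each other.

*Part 4.* Take the edges $u\to z_i\to v$ for $i=1,\dots,d-1$, with or without the edge $u\to v$. Couple the counts and all common edges. The snapshots differ only if some tuple of $u$ fails to reach $v$ through every $z_i$. The expected number of such tuples is at most $M(3/4)^{d-1}$. □
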